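# Approximating Minimax Regret without a Horizon: Convex Uncertainty in Few Transition Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimax regret policy for an uncertain Markov Decision Process (MDP) stays as close as possible to the optimal cost in every plausible model. Such a policy may need to learn while it acts. When the models form a continuum and episodes are long, there is no evident limit to how much it must learn.

We give an approximation scheme for Stochastic Shortest Path problems with nonnegative costs that needs no bound on the horizon. It competes with all randomised history-dependent policies. We assume that $d$ transition probabilities are uncertain, that each is at least $\rho$, and that they range over a convex polytope which either is a product or contains a product of balls of radius $\rho$. In every model, our policy costs at most $1+\varepsilon$ times the sum of the optimal cost and the minimax regret, plus a term that can be made exponentially small. For fixed $d$, the running time is polynomial in the input length, $1/\varepsilon$ and $1/\rho$.

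Under the same assumptions, a product grid of samples approximates the minimax regret at any horizon, whereas no fixed number of random samples does. Under standard complexity assumptions, estimating the minimax regret requires both the exponential dependence on $d$ and an error that is not purely relative to the regret.

## 1 Introduction

Planning with an MDP usually starts from estimated transition probabilities. An Uncertain MDP (UMDP) records what the data leave open as a set of models. The regret of a policy in one of these models is its expected cost minus the best cost achievable there, and the planner minimises the largest regret over the set.

Consider a robot on a long mission whose probability of slipping on each of three surfaces is known only to lie in an interval. The robot observes every slip, so a good policy adapts as the mission proceeds. One can plan for this by adding the outcome counts to the state. With $d$ uncertain probabilities and horizon $H$, this gives $H^{O(d)}$ states. In a Stochastic Shortest Path (SSP) problem, or with a discount factor near one, $H$ can be exponential in the length of the input.

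Rigter, Lacerda, and Hawes (2021) sought a scalable method for minimax regret in SSP UMDPs. They replace the uncertainty set by finitely many samples, and plan against an adversary that may change the sample every $n$ steps. Their corrigendum withdraws the claim that this is exact for independent uncertainties. Two questions remain. Can minimax regret be optimised to a prescribed accuracy without planning over the whole horizon? Which finite sample sets can stand in for a continuous uncertainty set?

We answer both for nonnegative costs and *$\rho$-regular* uncertainty sets. These are convex sets in which every uncertain probability is at least $\rho$, and which either are products or contain a product of balls of radius $\rho$. They include independent interval uncertainties with positive lower bounds. Our contributions are:

- **A rewinding principle.** A history-dependent policy that occasionally overwrites the outcome of a transition can be imitated by an ordinary policy. The increase in cost is a small factor that does not depend on the horizon.
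- **An approximation scheme.** For $\rho$-regular polytopes we compute a policy whose regret is at most $(1+\varepsilon)R^*+\varepsilon V^*$, plus a term that can be made exponentially small. Here $R^*$ is the minimax regret and $V^*$ is the optimal cost in the true model. For fixed $d$, the time is polynomial in the input length, $1/\varepsilon$ and $1/\rho$.
- **A sampling theorem.** For $\rho$-regular sets, the mesh that a product grid of samples needs does not depend on the horizon.
- **Lower bounds.** Random samples do not have this property. Neither the exponential dependence on $d$ nor the term $\varepsilon V^*$ can be removed from our estimate of $R^*$, under standard complexity assumptions.

## 2 Related Work

Worst-case expected cost under independent uncertainties can be optimised by dynamic programming (Iyengar 2005; Nilim and El Ghaoui 2005). Minimax regret was studied for uncertain rewards by Regan and Boutilier (2009) and Xu and Mannor (2009), and for sampled transition functions by Ahmed et al. (2013) and Rigter et al. (2021). Petrik, Chow, and Ghavamzadeh (2016) show that regret against a baseline policy is NP-hard under independent uncertainties. Engelen et al. (2026) prove further hardness results for regret minimisation.

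The closest guarantees for history-dependent policies concern other objectives. Suilen and Pérez (2026) show that the worst-case discounted value under general polytopic uncertainty can be approximated, although its threshold problem is undecidable. For finitely many models, Bordais and Raskin (2026) approximate parity values in exponential space, improving on Chatterjee et al. (2025). Their bound on the number of informative observations relies on distinct models being separated, which fails in a continuum. In Bayes-adaptive planning (Duff 2002), the posterior can be frozen after a number of observations that is polynomial in the horizon (Kolter and Ng 2009; Asmuth and Littman 2011). We know of no earlier approximation scheme for minimax regret that is polynomial in the input length for a fixed number of uncertain transition intervals.

Horizon-free sample bounds are known in reinforcement learning (Li, Wang, and Yang 2021). They concern learning one model over many episodes, rather than optimal behaviour within one episode.

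Several of our tools are borrowed. Proposition 1 is a form of the classical relative perturbation bound for Markov chains (O'Cinneide 1993; Solan 2003). Discarding excursions is reminiscent of cycle popping (Wilson 1996). Committing to a posterior sample follows Strens (2000). The independence of randomised sequential ranks is a basic fact of conformal prediction (Vovk, Gammerman, and Shafer 2005).

## 3 Preliminaries

**Definition 1.** An SSP UMDP consists of finite sets of states $S$ and actions $A$, an initial state $s_0$, absorbing goal states $G$, and the following.

- There are $k$ *factors*. Factor $j$ has a finite ordered set of outcomes $O_j$ and an unknown distribution $\theta_j$ on it. The vector $\theta=(\theta_1,\dots,\theta_k)$ lies in a compact set $\Theta$.
- Each pair $(s,a)$ with $s\notin G$ is either *known* or *uncertain*. A known pair has a given transition distribution. An uncertain pair draws an outcome from one factor, and distinct outcomes lead to distinct given successors. Several pairs may share a factor.
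- There is a list $\mathcal C$ of $K$ cost functions $C:S\times A\to\mathbb Q_{\ge0}$, which vanish on $G$.

The uncertainty set is $\xi=\mathcal C\times\Theta$.

We write $d=\sum_j|O_j|$ and $b=\max_j|O_j|$. We write $m\ge1$ for the number of states that have an uncertain action. Transition uncertainties are *independent* if no factor is shared and $\Theta$ is the product of its projections $\Theta_j$. In that case $m\le d$. Discounting and successor-dependent costs can be encoded with extra known states, which leaves $d$, $b$ and $m$ unchanged.

The model $(C,\theta)$ is fixed for the episode. A policy observes states and its own actions, but not costs, and may use memory and private randomness. We make the usual SSP assumptions in each model: some policy reaches $G$ almost surely from every state, and a policy that fails to do so from a state has infinite cost there. An optimal proper deterministic stationary policy then exists (Bertsekas and Tsitsiklis 1991) and can be found by linear programming.

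Let $V_{C,\theta}(\pi)$ be the expected cost of $\pi$ from $s_0$, and let $V^*_{C,\theta}$ be its minimum over $\pi$. We add an argument $s$ for other initial states.

**Problem 1.** Find a policy whose maximum regret is close to
$$R^*=\inf_\pi\ \sup_{(C,\theta)\in\xi}\big[V_{C,\theta}(\pi)-V^*_{C,\theta}\big].$$

Additive errors are measured against
$$B=\sup_{\theta\in\Theta}\max_{s}V^*_{\bar C,\theta}(s),\qquad\text{where }\bar C(s,a)=\max_{C\in\mathcal C}C(s,a).$$
With one cost function, $B$ is the largest optimal cost. Norms are Euclidean unless marked otherwise.

**Definition 2.** Let $0<\rho\le1/2$. The set $\Theta$ is *$\rho$-regular* if it is convex, every entry of every $\theta\in\Theta$ is at least $\rho$, and one of the following holds.

- *Product case:* $\Theta=\prod_j\Theta_j$.
- *Thick case:* $\Theta\supseteq\prod_j\mathbb B_j$, where $\mathbb B_j$ is a ball of radius $\rho$ in the affine hull of $\Theta_j$.

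The thick case allows dependent uncertainties, such as a joint budget on the deviations of all factors.

**Definition 3.** An *$h$-grid* is a set $\Gamma=\Theta\cap\prod_j\Gamma_j$, where each $\Gamma_j\subseteq\Theta_j$ is finite and comes within $h$ of every point of $\Theta_j$. We write $R_\Gamma$ for the minimax regret over $\mathcal C\times\Gamma$.

The following perturbation bound is essentially known. Full proofs of all statements are in the appendices.

**Proposition 1.** Suppose that corresponding entries of $\theta$ and $\theta'$ have ratio in $[1/\lambda,\lambda]$. For nonnegative costs and every proper deterministic stationary policy $\pi$,
$$V_{C,\theta'}(s,\pi)\le\lambda^{2m}\,V_{C,\theta}(s,\pi).$$
The same inequality holds for optimal costs.

From now on $\Theta$ is $\rho$-regular. Fix any $\theta^0\in\Theta$, and let the *fallback policy* $\pi_f$ be an optimal stationary policy for $(\bar C,\theta^0)$. By Proposition 1, its cost from any state in any model is at most
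$$F=\rho^{-2m}\max_sV^*_{\bar C,\theta^0}(s)\ \le\ \rho^{-2m}B.$$
If $F=0$, then $\pi_f$ is optimal in every model. We therefore assume $F>0$.

## 4 Rewinding

Proposition 1 fails for a fixed history-dependent policy, which can detect an arbitrarily small change in $\theta$ and react badly. We instead allow the policy to be modified.

**Definition 4.** A *$\kappa$-steering policy* may overwrite outcomes. Suppose that it has chosen an uncertain pair, holds memory $z$, and observes outcome $X$. It then draws a *response* $(Y,z')$, and the process continues from the successor of outcome $Y$ with memory $z'$. We require $\Pr(Y\ne X\mid z,X)\le\kappa$ for all $z$ and $X$.

An ordinary policy cannot overwrite an outcome, but it can return to the same state and try again. To get back, it runs a disposable copy of the steering policy that believes nothing was overwritten. Algorithm 1 does this recursively.

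---
**Algorithm 1.** $\mathrm{Run}(z,D)$: imitate a steering policy $\sigma$ from memory $z$ until the state is in $D\cup G$.

While the current state $s$ is not in $D\cup G$:

1. Let $\sigma$ choose an action $a$, and let $z$ be its memory after this choice. Play $a$.
2. If $(s,a)$ is known, pass the successor to $\sigma$ and begin the next iteration.
3. Otherwise observe $X$ and draw the response $(Y,z')$ to $(z,X)$.
4. While $X\ne Y$:
   - Draw a memory $z''$ from the response to $(z,X)$, conditioned on no overwrite.
   - Call $\mathrm{Run}(z'',D\cup\{s\})$. If the state afterwards is not $s$, return.
   - Play $a$ again, and let $X$ be the new outcome.
5. Resume $\sigma$ with memory $z'$.
---

Calling Run with the initial memory and $D=\emptyset$ defines an ordinary policy, $\mathrm{Rewind}(\sigma)$. It does not depend on the model, and it nests at most $m$ recursive calls.

**Proposition 2 (Rewinding).** If $\sigma$ is $\kappa$-steering and $3m\kappa<\rho$, then for every $(C,\theta)\in\xi$,
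$$V_{C,\theta}(\mathrm{Rewind}(\sigma))\le\frac{V_{C,\theta}(\sigma)}{1-3m\kappa/\rho}.$$

*Proof sketch:* Each disposable excursion from $s$ is one that $\sigma$ itself performs at least $\rho/(3\kappa)$ times as often. The excursions of $\sigma$ from a fixed state are disjoint in time, so their costs sum to at most its total cost. ∎

## 5 Minimax Regret Optimisation

We would like to stop learning about a factor after a bounded number of observations. There are two obstacles.

First, the fine digits of one factor can reveal a great deal about another. This can happen even when $\Theta$ is a product, because the adversary can randomise over models in a correlated way.

Second, a plan that treats an estimate as exact will be executed in a slightly different model, possibly for exponentially many steps.

### The Counting UMDP

Fix $\varepsilon,\eta\in(0,1/2]$ and set
$$\gamma=\frac{\varepsilon}{10},\qquad\kappa=\frac{\gamma\rho}{12m},\qquad\beta=\frac{\eta\rho^{2m}}3,\qquad Q=\frac{md\log_2(K/\eta)}{\varepsilon\rho}.$$
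Let $e=1$ in the thick case, and $e=b$ otherwise.

Each factor receives an observation limit $N_j$. Appendix C defines a list of $e$ *admissible* limits, the largest of which is $N_{\max}\le Q^{O(e)}$. We set
$$h=\frac{\gamma\rho^2}{2(dN_{\max}+2m)}.\tag{1}$$

**Definition 5.** The *counting UMDP* has states $(s,n)$. The vector $n$ is initially zero and holds counts $n_j(x)$ for $x\in O_j\cup\{*\}$. Factor $j$ is *full* when its counts sum to $N_j$. We then let $\hat p_j$ be the empirical distribution given by its counts on $O_j$, or the uniform distribution if these all vanish. The actions at a non-goal state are as follows.

- The action *stop* costs $F$ and ends the episode.
- A known action behaves as before.
- An uncertain action $a$ with factor $j$ is played together with an outcome $y\in O_j$, at cost $C(s,a)$. With probability $\kappa$ the step is *free*, and its outcome is $y$. Otherwise the outcome $x$ is drawn from $\hat p_j$ if the factor is full, and from $\theta_j$ if it is not. Until the factor is full, a free step increments $n_j(*)$ and any other step increments $n_j(x)$.

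Write $\theta^n=\prod_j\prod_{x\in O_j}\theta_j(x)^{n_j(x)}$. Every transition probability of the counting UMDP has the form $\theta^{n'-n}\,W(s,n,\alpha,s',n')$, where $W$ does not depend on $\theta$.

A *flow* is a vector $\mu\ge0$ that satisfies, for all $s'\notin G$ and all $n'$,
$$\sum_\alpha\mu(s',n',\alpha)=\mathbf 1[(s',n')=(s_0,0)]+\sum_{s,n,\alpha}\mu(s,n,\alpha)\,W(s,n,\alpha,s',n').\tag{2}$$
Its cost in the model $(C,\theta)$ is the linear function
$$J_{C,\theta}(\mu)=\sum_{s,n,\alpha}\theta^n\,\mu(s,n,\alpha)\,\mathrm{cost}_C(s,\alpha).$$

### From Policies to Flows

The free steps remove the first obstacle.

**Proposition 3.** Let $\Gamma$ be an $h$-grid. There are admissible limits $N_1,\dots,N_k$ with the following property. For every $r>R_\Gamma$, some flow $\mu$ satisfies
$$J_{C,\theta}(\mu)\le(1+4\gamma)(V^*_{C,\theta}+r)+\beta F\qquad\text{for all }(C,\theta)\in\xi.$$

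*Proof sketch:* Take a policy with regret at most $r$ on the grid. Use the free steps to show it outcomes from $(1-\kappa)\theta+\kappa u$, where $u$ is random and hidden from it. On the scale that $N_j$ observations can resolve, this perturbed parameter is uniformly distributed, whatever $\theta$ is. We can therefore sample it from its posterior without knowing $\theta$, round the sample to the grid, and generate all later outcomes ourselves. ∎

### From Flows to Policies

For the second obstacle, we must turn outcomes drawn from the unknown $\theta_j$ into outcomes drawn *exactly* from $\hat p_j$, while changing few of them. Sequential ranks achieve this. For a distribution $p$ on $O_j$, define the intervals
$$I_x(p)=\Big(\sum_{x'<x}p(x'),\ \sum_{x'\le x}p(x')\Big].$$

Given a flow $\mu$, we define a steering policy $\sigma_\mu$. It maintains the counts $n$ and chooses $\alpha$ with probability proportional to $\mu(s,n,\alpha)$. It chooses *stop* if these weights all vanish, and it executes *stop* by switching to $\pi_f$ permanently. For each factor it also keeps a multiset of outcomes, called the *reserve*. It executes $(a,y)$, with factor $j$, as follows.

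1. If the factor is full, check three conditions: the reserve has at least $\kappa N_j/2$ elements; its empirical distribution is within $\delta_j$ of $\hat p_j$ in $\ell_1$ norm; and every entry of $\hat p_j$ is at least $\rho/2$. If any fails, switch to $\pi_f$. The tolerance $\delta_j$ is defined in Appendix C.
2. Play $a$ and observe $X$. Independently, declare the step free with probability $\kappa$.
3. If the step is free, set $Y=y$. If the factor is not full, also add $X$ to the reserve.
4. If the step is not free and the factor is not full, set $Y=X$.
5. If the step is not free and the factor is full, add $X$ to the reserve, and let $q$ be its new empirical distribution. Draw $U$ uniformly from $I_X(q)$, and let $Y$ be the outcome with $U\in I_Y(\hat p_j)$.

The counts are then updated as in Definition 5.

**Proposition 4.** For any admissible limits and any flow $\mu$, the policy $\sigma_\mu$ is $2\kappa$-steering, and
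$$V_{C,\theta}(\mathrm{Rewind}(\sigma_\mu))\le(1+\gamma)\big(J_{C,\theta}(\mu)+\beta F\big)\qquad\text{for all }(C,\theta)\in\xi.$$

*Proof sketch:* Under every $\theta$, the variables $U$ are independent and uniform. Hence $\sigma_\mu$ reproduces the counting UMDP exactly until a check fails. The probability that a check ever fails is at most $\beta$. Proposition 2 then removes the overwrites. ∎

### The Approximation Scheme

The algorithm builds an $h$-grid $\Gamma$. For each choice of admissible limits, it solves the linear program
$$\begin{aligned}\min_{\mu\ge0,\ r\ge0}\quad&r\\ \text{s.t.}\quad&\text{Equation 2},\\&J_{C,g}(\mu)\le(1+4\gamma)(V^*_{C,g}+r)+\beta F\qquad\forall\,C\in\mathcal C,\ g\in\Gamma.\end{aligned}\tag{3}$$
It keeps the solution $(\hat\mu,\hat r)$ with the least $\hat r$, and returns $\hat\pi=\mathrm{Rewind}(\sigma_{\hat\mu})$.

**Theorem 1.** Consider an SSP UMDP of input length $L$ with nonnegative costs, where $\Theta$ is a $\rho$-regular polytope given by rational inequalities. Given $\rho$ and $\varepsilon,\eta\in(0,1/2]$, the algorithm runs in time
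$$\mathrm{poly}(L)\cdot\left(\frac{md\log_2(K/\eta)}{\varepsilon\rho}\right)^{O(ed)},$$
where $e=1$ in the thick case and $e=b$ otherwise. It returns a number $\hat r\le R^*$ and a policy $\hat\pi$ such that
$$V_{C,\theta}(\hat\pi)\le(1+\varepsilon)\big(V^*_{C,\theta}+\hat r\big)+\eta B\qquad\text{for all }(C,\theta)\in\xi.\tag{4}$$
In particular, $\hat r\le R^*\le(1+\varepsilon)\hat r+(\varepsilon+\eta)B$. Each step of $\hat\pi$ takes expected time polynomial in the size of Program 3 and the logarithm of the elapsed time.

**Theorem 2.** Let the costs be nonnegative and let $\Theta$ be $\rho$-regular. For $h=Q^{-O(e)}$ as in Equation 1, every $h$-grid $\Gamma$ satisfies
$$R_\Gamma\le R^*\le(1+\varepsilon)R_\Gamma+(\varepsilon+\eta)B.$$

### Discussion

**Complexity.** For independent uncertainties and $\eta=\varepsilon$, the running time is $\mathrm{poly}(L)\cdot(d/\varepsilon\rho)^{O(bd)}$. This uses $m\le d$ and $(\ln K)^t\le t!\,K$. The numbers of states and actions, the known probabilities and any discount factor enter only through $\mathrm{poly}(L)$.

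If all non-goal costs are positive, then $V^*_{C,\theta}\ge2^{-\mathrm{poly}(L)}B$. For fixed $d$, the term $\eta B$ can then be absorbed into the factor $1+\varepsilon$ in polynomial time.

**Sampling.** Theorem 2 is useful even when $d$ is large. For independent convex uncertainties with bounded $b$, it suffices to take $Q^{O(1)}$ samples for each uncertain pair, provided that all their combinations are included.

**Worst-case cost.** The proofs remain valid if the benchmark $V^*_{C,\theta}$ is replaced by zero. They then approximate the optimal worst-case expected cost over history-dependent policies.

## 6 Lower Bounds

All instances in this section have one cost function and $B\le1$. Their factors have two outcomes, with probabilities ranging independently over $[1/4,3/4]$, so they are $1/4$-regular.

The first result shows that covering $\Theta$ well is not enough for a sample set.

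**Proposition 5.** There are instances with two independent intervals, indexed by a cost $\nu>0$, for which $R^*\ge1/8$. For any finite sample set whose first coordinates are distinct, the minimax regret over the samples tends to zero as $\nu\to0$.

Independent uniform samples have distinct first coordinates almost surely. Thus no number of them suffices for all $\nu$.

**Proposition 6.** Under the Exponential Time Hypothesis (ETH), $R^*$ cannot be estimated within additive error $\varepsilon$ in time $2^{o(d)}\,\mathrm{poly}(L/\varepsilon)$, even for independent uncertainties.

**Proposition 7.** Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm estimates $R^*$ within any constant factor, even with a single two-outcome factor shared by three states.

## 7 Conclusion

For nonnegative costs and $\rho$-regular uncertainty in a fixed number of probabilities, minimax regret can be approximated in polynomial time at any horizon, in the sense of Equation 4. The optimisation tracks a bounded number of observations of each factor. Sequential ranks and rewinding then make the resulting plan valid over an episode of any length.

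The results are theoretical, and we have not tried to reduce the exponents. Our methods do not cover probabilities that may vanish, or dependent sets that are not thick. We leave open whether the dependence on $1/\rho$ can be made polylogarithmic.

## References

Ahmed, A.; Varakantham, P.; Adulyasak, Y.; and Jaillet, P. 2013. Regret based robust solutions for uncertain Markov decision processes. *NeurIPS*.

Asmuth, J.; and Littman, M. 2011. Learning is planning: near Bayes-optimal reinforcement learning via Monte-Carlo tree search. *UAI*.

Bertsekas, D.; and Tsitsiklis, J. 1991. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16.

Bordais, B.; and Raskin, J.-F. 2026. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938.

Chatterjee, K.; Doyen, L.; Raskin, J.-F.; and Sankur, O. 2025. The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960.

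Duff, M. 2002. *Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes*. PhD thesis, University of Massachusetts Amherst.

Engelen, K.; Junges, S.; Pérez, G. A.; and Suilen, M. 2026. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63.

Iyengar, G. 2005. Robust dynamic programming. *Mathematics of Operations Research* 30.

John, F. 1948. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*.

Kolter, J. Z.; and Ng, A. 2009. Near-Bayesian exploration in polynomial time. *ICML*.

Li, Y.; Wang, R.; and Yang, L. F. 2021. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*.

Nilim, A.; and El Ghaoui, L. 2005. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research* 53.

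O'Cinneide, C. 1993. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65.

Petrik, M.; Chow, Y.; and Ghavamzadeh, M. 2016. Safe policy improvement by minimizing robust baseline regret. arXiv:1607.03842.

Regan, K.; and Boutilier, C. 2009. Regret-based reward elicitation for Markov decision processes. *UAI*.

Rigter, M.; Lacerda, B.; and Hawes, N. 2021. Minimax regret optimisation for robust planning in uncertain Markov decision processes. *AAAI*. With corrigendum, arXiv:2012.04626.

Solan, E. 2003. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability* 16.

Strens, M. 2000. A Bayesian framework for reinforcement learning. *ICML*.

Suilen, M.; and Pérez, G. A. 2026. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698.

Telgarsky, M. 2016. Benefits of depth in neural networks. *COLT*.

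Vovk, V.; Gammerman, A.; and Shafer, G. 2005. *Algorithmic Learning in a Random World*. Springer.

Wilson, D. 1996. Generating random spanning trees more quickly than the cover time. *STOC*.

Xu, H.; and Mannor, S. 2009. Parametric regret in uncertain Markov decision processes. *CDC*.

Zhang, L.; Naitzat, G.; and Lim, L.-H. 2018. Tropical geometry of deep neural networks. *ICML*.

## Appendix A: Proof of Proposition 1

The two Markov chains induced by $\pi$ differ in at most $m$ rows. We change these rows one at a time, which preserves supports and hence properness.

Suppose that the row at $s$ has outcome distribution $p$. Consider an excursion that starts at $s$ with outcome $x$ and ends on reaching $\{s\}\cup G$. Let $c_x$ be its expected cost, and let $t_x$ be the probability that it ends in $G$. Neither depends on $p$, and
$$V(s,\pi)=\frac{\sum_xp(x)\,c_x}{\sum_xp(x)\,t_x}.$$
Changing $p$ therefore multiplies $V(s,\pi)$ by at most $\lambda^2$. Every other value has the form $u+v\,V(s,\pi)$, where $u,v\ge0$ do not depend on $p$. It too grows by a factor of at most $\lambda^2$.

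For optimal costs, apply the result to a policy that is optimal for $\theta$. ∎

## Appendix B: Proof of Proposition 2

Fix $(C,\theta)$. Put $c=3\kappa/\rho$ and $M=1/(1-mc)$. Let $v(z,D)$ be the expected cost of $\sigma$ from memory $z$ until it reaches $D\cup G$.

We show that $\mathrm{Run}(z,D)$ has expected cost at most $M\,v(z,D)$. The proof is by induction on the number of states outside $D$ that have an uncertain action. If there are none, Run follows $\sigma$ exactly.

Call the steps taken outside Line 4 the *main line*. Line 4 uses fresh randomness and does not alter $z'$. The main line can therefore be coupled with a complete run of $\sigma$, of which it is an initial segment. Costs are nonnegative, so its expected cost is at most $v(z,D)$.

Now consider a main-line step at an uncertain pair $(s,a)$, with factor $j$ and memory $\tilde z$. Define
$$u(x)=C(s,a)+\mathbb E\big[v(z'',D\cup\{s\})\big],$$
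where $z''$ is drawn from the response to $(\tilde z,x)$ conditioned on no overwrite. By induction, a recursive call for outcome $x$, together with the replay that follows it, has expected cost at most $M\,u(x)$.

We count these calls. The first call occurs with outcome $x$ with probability at most $\kappa\theta_j(x)$. An overwrite has probability at most $\kappa$. It leads to at most $1/\rho$ replays in expectation, since each replay yields $Y$ with probability at least $\rho$. Each replay yields $x$ with probability $\theta_j(x)$. The expected cost of Line 4 is thus at most
$$M\kappa(1+1/\rho)\sum_x\theta_j(x)\,u(x).\tag{5}$$

In the complete run of $\sigma$, consider the stretch from this step until the next arrival in $D\cup\{s\}\cup G$. Outcome $x$ occurs and is kept with probability at least $(1-\kappa)\theta_j(x)$. The stretch therefore has expected cost at least
$$(1-\kappa)\sum_x\theta_j(x)\,u(x).\tag{6}$$
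Since $\kappa,\rho\le1/2$, Expression 5 is at most $cM$ times Expression 6.

For a fixed state $s$, the stretches that start at its successive visits are disjoint. All executions of Line 4 at $s$ together thus cost at most $cM\,v(z,D)$ in expectation. Summing over at most $m$ states and adding the main line gives
$$(1+mcM)\,v(z,D)=M\,v(z,D).\qquad∎$$

## Appendix C: Parameters and Flows

**Parameters.** For a *width* $w\in(0,\rho]$, let
$$\delta(w)=\frac{\gamma\kappa w}{12d}.$$
Let $N(w)$ be an integer, within a constant factor of the least possible, such that
$$\tau(w):=\frac{8d^3}{\delta(w)^2}\exp\!\Big(-\frac{\kappa N(w)\delta(w)^2}{4d^2}\Big)\ \le\ \Big(\frac{\kappa w}4\Big)^{d}\frac{\beta^2}{156\,dK}.\tag{7}$$
Finally, let
$$\ell(w)=\frac{\gamma\rho}{12\,d\,N(w)\,\delta(w)}.$$

Define $w^{(0)}=\rho$ and $w^{(i+1)}=\ell(w^{(i)})/d$. The admissible widths are $w^{(0)},\dots,w^{(e-1)}$, and the admissible limits are the corresponding values of $N$. When factor $j$ has width $w_j$, we write $N_j,\delta_j,\tau_j,\ell_j$ for its parameters.

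Equation 7 gives $N(w)\le Q^{O(1)}w^{-2}\log(2/w)$. It follows that
$$w^{(i+1)}\ge\frac{w^{(i)}}{Q^{O(1)}\log(2/w^{(i)})}.$$
Since $e\le d\le Q$, induction gives $w^{(i)}\ge Q^{-O(i+1)}$ for $i\le e$. Hence $N_{\max}\le Q^{O(e)}$.

Equation 7 also forces $\kappa N_j\delta_j^2\ge4$. Together with Equation 1, this gives
$$h\le\ell_j\le\delta_j\le\frac{\kappa\rho}{12},\qquad\frac{\kappa N_j}2\ge\frac2{\delta_j}.\tag{8}$$

**Concentration.** Each of the following events has probability at least $1-\tau_j$.

- **(C1)** For a given i.i.d. sequence on $O_j$, and for every $t\ge\kappa N_j/2$, the empirical distribution of the first $t$ terms is within $\delta_j/2$ of the true distribution in $\ell_1$ norm.
- **(C2)** Among $N_j$ independent coins of bias $\kappa$, the number of successes lies between $\kappa N_j/2$ and $3\kappa N_j/2$.

For (C1), Hoeffding's inequality bounds the failure probability at time $t$ by $2d\exp(-t\delta_j^2/2d^2)$. Summing this geometric series over $t$ gives at most $\tau_j$. For (C2), the bound is $2\exp(-\kappa^2N_j/2)\le\tau_j$.

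When (C2) holds, there are at least $\kappa N_j/2$ successes and at least as many failures.

**Flows.** We use two facts about the counting UMDP.

**(F1)** *If a policy ends the episode within a bounded number of steps, then there is a single flow $\mu$ such that the policy's cost in every model is $J_{C,\theta}(\mu)$.*

The probability of a history that ends with $(s,n,\alpha)$ is $\theta^n$ times a number that does not depend on $\theta$. Let $\mu(s,n,\alpha)$ be the sum of these numbers. Dividing the usual balance equations by $\theta^{n'}$ gives Equation 2.

**(F2)** *The stationary policy that chooses actions in proportion to a flow $\mu$ costs at most $J_{C,\theta}(\mu)$.*

Multiplying Equation 2 by $\theta^{n'}$ shows that $\theta^n\mu(s,n,\alpha)$ satisfies the usual balance equations. By induction on $t$, it bounds the expected number of plays of $(s,n,\alpha)$ in the first $t$ steps.

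## Appendix D: Proof of Proposition 3

**Step 1: choosing the widths.** For each factor we find an admissible width $w_j$, a point $c_j$, and an affine subspace $\mathcal A_j$ through $c_j$, with two properties:

- The ball of radius $w_j$ about $c_j$ in $\mathcal A_j$ lies in $\Theta_j$.
- Every point of $\Theta_j$ is within $\ell_j$ of $\mathcal A_j$.

In the thick case, take $w_j=\rho$, the centre of $\mathbb B_j$, and the affine hull of $\Theta_j$.

Otherwise we use the theorem of John (1948): a compact convex set of dimension at most $d$ contains an ellipsoid $c_j+\mathcal E$ and is contained in $c_j+d\mathcal E$. For $\Theta_j$, this ellipsoid has at most $b-1$ nonzero semi-axes. One of the $b$ intervals $[w^{(i+1)},w^{(i)})$, with $0\le i<b$, therefore contains none of their lengths.

Take $w_j=w^{(i)}$, and let $\mathcal A_j$ pass through $c_j$ along the semi-axes of length at least $w_j$. The other semi-axes are shorter than $w^{(i+1)}$. Every point of $\Theta_j$ is thus within $d\,w^{(i+1)}=\ell_j$ of $\mathcal A_j$.

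Let $P_j$ be the orthogonal projection onto $\mathcal A_j$, and let $\Lambda_j=P_j\Theta_j$. The points of $\Lambda_j$ are distributions with entries at least $\rho/2$. Volumes and integrals below are taken in $\mathcal A_j$, with counting measure if $\mathcal A_j$ is a point.

**Step 2: truncating a policy.** The fallback policy shows that $R_\Gamma\le F$, so we may assume $r\le2F$. Let $\pi$ have regret at most $r$ on $\mathcal C\times\Gamma$. Under each $g\in\Gamma$, its expected cost is at most $3F$ for every $C$, and so at most $3KF$ for $\bar C$. In particular, it reaches $G$ almost surely.

Let $\pi'$ follow $\pi$, but stop and pay $F$ in two situations.

- It stops if the next action would take the accumulated $\bar C$-cost above $24KF/\beta$. By Markov's inequality, this has probability at most $\beta/8$.
- It stops at a fixed time. We choose this time so large that, under each of the finitely many $g\in\Gamma$, it is reached with probability at most $\beta/8$.

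Every run of $\pi'$ costs at most $25KF/\beta$, and
$$V_{C,g}(\pi')\le V^*_{C,g}+r+\beta F/4\qquad\text{for all }C\in\mathcal C,\ g\in\Gamma.\tag{9}$$

Imagine that successive uses of factor $j$ read their outcomes from an infinite *tape*. Let $f_C\in[0,25KF/\beta]$ be the expected cost of $\pi'$ as a function of the $k$ tapes. Then $V_{C,g}(\pi')$ is the mean of $f_C$ when the tapes are independent and tape $j$ is i.i.d. with law $g_j$.

**Step 3: a policy for the counting UMDP.** We run $\pi'$, showing it only the original states. Each factor is handled with independent randomness, and we drop the index $j$ where possible. For a word $\omega$ of $N$ outcomes, let $\bar\omega$ be its empirical distribution, and let $p^\omega$ be its probability under the i.i.d. law $p$.

Draw $u$ uniformly from the ball of radius $w/2$ about $c$ in $\mathcal A$. In each of the first $N$ uses of the factor, draw $y$ from $u$. Given $u$, the resulting word $\omega$ is i.i.d. with law
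$$\theta'=(1-\kappa)\theta_j+\kappa u.$$
Next draw $\psi\in\Lambda$ with density $\psi^\omega/Z(\omega)$, where $Z(\omega)=\int_\Lambda q^\omega\,dq$. Let $g(\psi)$ be a nearest point of $\Gamma_j$, with ties broken by a fixed order. Then
$$\|g(\psi)-\psi\|\le\ell+h\le2\ell.$$

If $g(\psi)\ge(1-\kappa)\hat p$ entrywise, draw every later $y$ from the distribution $\big(g(\psi)-(1-\kappa)\hat p\big)/\kappa$. The later outcomes are then i.i.d. with law $g(\psi)$. If this test fails, stop.

This policy does not depend on $(C,\theta)$, and it ends in bounded time. By (F1), it gives a flow $\mu$.

For the analysis, generate all these variables in advance. Define tape $j$ to be $\omega$ followed by i.i.d. outcomes from $g(\psi)$, whether or not the test passes. The tapes are independent, and
$$J_{C,\theta}(\mu)\le\mathbb E[f_C]+F\Pr(\text{some test fails}).\tag{10}$$

**Step 4: comparing likelihoods.** Let $p$ and $q$ be distributions with $q\ge\rho/2$ entrywise, $\|\bar\omega-q\|\le3\delta$ and $\|p-q\|\le2\ell$. We use $\ln t\le t-1$, the identity $\sum_x(p(x)-q(x))=0$, and the Cauchy–Schwarz inequality to obtain
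$$\ln\frac{p^\omega}{q^\omega}\le N\sum_x\frac{(\bar\omega(x)-q(x))(p(x)-q(x))}{q(x)}\le\frac{12N\delta\ell}{\rho}=\frac\gamma d.\tag{11}$$

The point $P\theta'$ is uniform on the ball $E\subseteq\Lambda$ of radius $\kappa w/2$ about $(1-\kappa)P\theta_j+\kappa c$. On the event $\|\bar\omega-\theta'\|\le\delta/2$, Equation 11 applies with $p=\theta'$ and $q=P\theta'$. Restricted to this event, the joint density of $(\omega,\psi)$ is therefore at most
$$\frac{\exp(\gamma/d)}{\mathrm{vol}\,E}\int_Eq^\omega\,dq\cdot\frac{\psi^\omega}{Z(\omega)}\ \le\ \frac{\exp(\gamma/d)}{\mathrm{vol}\,E}\,\psi^\omega.\tag{12}$$

**Step 5: the good event.** Call the factor *good* if
$$\|\bar\omega-\theta'\|\le\delta/2,\qquad\|\bar\omega-\psi\|\le\delta/2,\qquad\|\hat p-\theta_j\|\le\delta/2.$$
By (C1), the first condition fails with probability at most $\tau$. By (C1) and (C2), the third fails with probability at most $2\tau$.

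To handle the second, integrate Equation 12 and apply (C1) under each law $\psi$. The probability that the first condition holds and the second fails is at most
$$2\tau\,\frac{\mathrm{vol}\,\Lambda}{\mathrm{vol}\,E}\le2\tau\Big(\frac4{\kappa w}\Big)^d,$$
because $\Lambda$ has diameter less than 2. Summing over the factors and using Equation 7 gives
$$\Pr(\text{some factor is not good})\le\frac{\beta^2}{52K}.\tag{13}$$

A good factor passes the test. Indeed, the entries of $u$ are at least $\rho$, so Equation 8 gives, entrywise,
$$g(\psi)\ \ge\ \theta'-\delta-2\ell\ \ge\ (1-\kappa)\hat p+\kappa\rho-4\delta\ \ge\ (1-\kappa)\hat p.$$

**Step 6: domination by grid models.** For a good factor, $\|\psi-P\theta'\|\le\|\psi-\theta'\|\le\delta$. Thus $\psi$ lies in the ball $E^+$ that is concentric with $E$ and has radius $\kappa w/2+\delta$. We have
$$\prod_j\frac{\mathrm{vol}\,E_j^+}{\mathrm{vol}\,E_j}\le\Big(1+\frac{\gamma}{6d}\Big)^d\le\exp(\gamma/6).$$
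For a good factor, Equation 11 also gives $\psi^\omega\le\exp(\gamma/d)\,g(\psi)^\omega$. We substitute this into Equation 12 and multiply over the factors. Since each tape continues with law $g(\psi)$, we obtain
$$\mathbb E[f_C;\text{ all factors good}]\le\exp(13\gamma/6)\,\max_gV_{C,g}(\pi').\tag{14}$$
The maximum is over all $g=(g_j(\psi_j))_j$ with $\psi_j\in E_j^+$.

Every such $g$ lies in $\Gamma$. This is immediate in the product case. In the thick case, $\psi_j\in\Theta_j$, so $g_j$ is within $\kappa\rho/2+\delta_j+h\le\kappa\rho$ of $(1-\kappa)\theta_j+\kappa c_j$. By convexity,
$$g\in(1-\kappa)\theta+\kappa\prod_j\mathbb B_j\subseteq\Theta.$$

Every such $g$ is also close to $\theta$. Each $\psi_j\in E^+_j$ equals $(1-\kappa)P_j\theta_j+\kappa u'$ for some $u'\in\Theta_j$. The entries of $g$ and $\theta$ thus differ by at most $\kappa+3\ell_j\le2\kappa$. Proposition 1 gives
$$V^*_{C,g}\le(1+2\kappa/\rho)^{2m}\,V^*_{C,\theta}\le\exp(\gamma/3)\,V^*_{C,\theta}.$$

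Combining this with Equations 9, 10, 13 and 14 yields
$$J_{C,\theta}(\mu)\le\exp(3\gamma)\Big(V^*_{C,\theta}+r+\frac{\beta F}4\Big)+\frac{26KF}{\beta}\cdot\frac{\beta^2}{52K}.$$
Since $\gamma\le1/20$, we have $\exp(3\gamma)\le1+4\gamma\le2$. The proposition follows. ∎

## Appendix E: Proof of Proposition 4

**Sequential ranks.** Let $Z_1,Z_2,\dots$ be i.i.d. on a finite ordered set. Let $q_t$ be the empirical distribution of the first $t$ terms, and draw $U_t$ uniformly from $I_{Z_t}(q_t)$ using fresh randomness. We claim that, given $q_t$, the variables $U_1,\dots,U_t$ are independent and uniform on $(0,1]$.

By exchangeability, $Z_t$ has law $q_t$ given $q_t$. Hence $U_t$ is uniform given $q_t$. Conditioning on $(q_t,Z_t,U_t)$ is the same as conditioning on $q_{t-1}$, $Z_t$ and the fresh randomness at time $t$. The last two are independent of the past. By induction, $U_1,\dots,U_{t-1}$ are independent and uniform under this conditioning. This proves the claim, so the whole sequence $(U_t)$ is i.i.d. uniform.

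**Exact simulation.** First omit the checks from $\sigma_\mu$. Whether a step is free is independent of $X$, so we may decide it before drawing $X$. We may then supply each factor in advance with independent sequences of:

- the coins that decide which steps are free;
- the outcomes used in Rule 4;
- the outcomes added to the reserve;
- the outcomes that are discarded.

The last three sequences are i.i.d. with law $\theta_j$.

Let $f_j$ be the number of successes among the first $N_j$ coins. The reserve sequence affects the run only through its ranks $U_{f_j+1},U_{f_j+2},\dots$. These are i.i.d. uniform and independent of all the other sequences. Rule 5 therefore produces independent draws from $\hat p_j$.

The run thus has exactly the law of the stationary policy of (F2) in the counting UMDP. Executing *stop* by $\pi_f$ costs at most $F$ in expectation. Without the checks, the expected cost is therefore at most $J_{C,\theta}(\mu)$.

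**The checks.** Suppose that, for every factor, the coins satisfy (C2), and the Rule 4 sequence and the reserve sequence both satisfy (C1). Then no check ever fails, however long the run is. By Equation 7, the complementary event has probability at most $3\sum_j\tau_j\le\beta$. After a failed check, the remaining expected cost is at most $F$. Hence
$$V_{C,\theta}(\sigma_\mu)\le J_{C,\theta}(\mu)+\beta F.$$

**The overwrite probability.** Suppose that the check has passed and Rule 5 is applied. By Equation 8, adding $X$ moves the empirical distribution of the reserve by at most $\delta_j$ in $\ell_1$ norm. Thus $\|q-\hat p_j\|_1\le2\delta_j$.

Corresponding endpoints of $I_X(q)$ and $I_X(\hat p_j)$ then differ by at most $\delta_j$. The interval $I_X(q)$ has length at least $\rho/2-\delta_j\ge\rho/4$. For every value of $X$, it follows that
$$\Pr(Y\ne X)\le\frac{8\delta_j}{\rho}\le\kappa.$$
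Free steps add at most $\kappa$, so $\sigma_\mu$ is $2\kappa$-steering. Proposition 2 completes the proof, because
$$\frac1{1-6m\kappa/\rho}=\frac1{1-\gamma/2}\le1+\gamma.\qquad∎$$

## Appendix F: Proof of Theorems 1 and 2

**Accuracy.** Let $\Gamma$ be any $h$-grid. For the limits given by Proposition 3, every $r>R_\Gamma$ is feasible in Program 3. Hence
$$\hat r\le R_\Gamma\le R^*.$$

Fix $\theta\in\Theta$. We find $g\in\Gamma$ whose entries differ from those of $\theta$ by at most $2h/\rho$. In the product case, round each $\theta_j$ to $\Gamma_j$. In the thick case, round $(1-h/\rho)\theta_j+(h/\rho)c_j$ instead, where $c_j$ is the centre of $\mathbb B_j$. The result lies in $(1-h/\rho)\theta+(h/\rho)\prod_j\mathbb B_j\subseteq\Theta$.

The ratios of corresponding entries of $g$ and $\theta$ lie in $[1/\lambda,\lambda]$, where $\lambda=1+2h/\rho^2$. Each monomial $\theta^n$ has degree at most $dN_{\max}$, so
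$$J_{C,\theta}(\hat\mu)\le\lambda^{dN_{\max}}J_{C,g}(\hat\mu).$$
Proposition 1 gives $V^*_{C,g}\le\lambda^{2m}V^*_{C,\theta}$, and Equation 1 gives $\lambda^{dN_{\max}+2m}\le\exp(\gamma)$. The constraint of Program 3 at $g$ now implies
$$J_{C,\theta}(\hat\mu)\le\exp(\gamma)\big[(1+4\gamma)(V^*_{C,\theta}+\hat r)+\beta F\big].$$
By Proposition 4,
$$V_{C,\theta}(\hat\pi)\le\exp(6\gamma)\,(V^*_{C,\theta}+\hat r)+3\beta F.$$
This proves Equation 4, since $\exp(6\gamma)\le1+\varepsilon$ and $3\beta F\le\eta B$.

Subtracting $V^*_{C,\theta}\le B$ gives $R^*\le(1+\varepsilon)\hat r+(\varepsilon+\eta)B$. The argument so far has not used that $\Theta$ is a polytope, so Theorem 2 follows.

**Running time.** Partition $[0,1]^{O_j}$ into cubes of side at most $h/d$. From each cube that meets $\Theta_j$, choose one point of $\Theta_j$ by linear programming. This gives an $h$-grid with $Q^{O(ed)}$ points.

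Each $V^*_{C,g}$ is the solution of a linear program, as are the values that define $\pi_f$ and $F$. There are at most $(N_{\max}+1)^{2d}$ count vectors. Program 3 therefore has size $\mathrm{poly}(L)\,Q^{O(ed)}$, including the bit lengths of its coefficients. It is solved for at most $e^k\le d^d$ choices of limits.

During execution, $\hat\pi$ stores $O(m)$ copies of the counts and reserves. After $t$ steps, these take $O(d\log(t+2))$ bits each. All its random choices have rational probabilities that are computable from these data and $\hat\mu$. The conditioned response in Algorithm 1 can be sampled by rejection, with at most two trials on average. ∎

## Appendix G: Proofs of Propositions 5, 6 and 7

We identify a two-outcome factor with the probability of its first outcome. A *gamble* on a factor $\theta$ is a zero-cost action with two results. With probability $\theta$ it leads to a state that pays 1 and then enters $G$. Otherwise it leads directly to $G$. A *test* of a factor costs $\nu>0$, reveals one outcome through an intermediate state, and returns to where it began.

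**Proposition 5.** At $s_0$, the agent may test $\theta_1$, gamble on $\theta_2$, or pay $1/2$ and finish. The optimal cost is $\min(\theta_2,1/2)$.

Fix $\theta_1$. The probability $p$ that a proper policy eventually gambles does not depend on $\theta_2$. Its regret is at least $(1-p)/4$ when $\theta_2=1/4$, and at least $p/4$ when $\theta_2=3/4$. Hence $R^*\ge1/8$.

Now take finitely many samples with distinct values of $\theta_1$. For any $\zeta>0$, some number $t$ of tests identifies the true sample with error probability at most $\zeta$. The number $t$ does not depend on $\nu$. Acting on the result gives regret at most $t\nu+\zeta$. Let $\nu\to0$, and then $\zeta\to0$. ∎

**Proposition 6.** Take a graph with $n$ vertices and edge set $E$. Give each vertex $v$ its own factor and a state that gambles on $\theta_v$. The process first moves to a uniformly random edge, and the agent then chooses one of its endpoints. Here $d=2n$.

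Choosing the endpoint uniformly has regret
$$\frac1{2|E|}\sum_{uv\in E}|\theta_u-\theta_v|.$$
This convex function is largest at a corner of $[1/4,3/4]^n$, so its maximum is $\mathrm{MaxCut}/(4|E|)$.

Conversely, let $\theta$ be the corner given by a maximum cut, and average over the two models $\theta$ and $\mathbf 1-\theta$. The agent chooses before observing any factor, so every policy has average cost $1/2$. The average optimal cost is $1/2-\mathrm{MaxCut}/(4|E|)$.

Hence $R^*=\mathrm{MaxCut}/(4|E|)$, and accuracy $\varepsilon=1/(10|E|)$ determines the maximum cut. Under ETH, this cannot be done in time $2^{o(n)}$. This follows from the sparsification lemma of Impagliazzo, Paturi, and Zane (2001) and the standard linear-size reduction from 3-SAT. ∎

**Proposition 7.** We combine two standard devices: the iterated tent map (see Telgarsky 2016), and the expression of a piecewise linear circuit as a difference of two monotone circuits (see Zhang, Naitzat, and Lim 2018).

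Take a 3-CNF formula on $n$ variables that has at least one falsifying assignment. Define
$$t_1=2\theta-\tfrac12,\qquad t_{i+1}=2\min(t_i,1-t_i).$$
Give the literals $x_i$ and $\neg x_i$ the scores $t_i-1/2$ and $1/2-t_i$. Let $f(\theta)$ be the minimum, over the clauses, of the largest score in the clause. If the formula is unsatisfiable, then $f\le0$ everywhere.

Any assignment can be realised by setting $t_{n+1}=1/2$ and working backwards. We take $t_i=1-t_{i+1}/2$ if $x_i$ is true, and $t_i=t_{i+1}/2$ if it is false. This gives $|t_i-1/2|\ge2^{-n-1}$ for all $i\le n$. If the formula is satisfiable, then $f$ therefore takes both a value at least $2^{-n-1}$ and a value at most $-2^{-n-1}$.

We write each intermediate function as $p-q$, where $p$ and $q$ are built from $\theta$ and nonnegative constants by sums and minima. Negation swaps $p$ and $q$, sums are taken termwise, and
$$\min(p-q,\ p'-q')=\min(p+q',\ p'+q)-(q+q').$$
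The resulting circuit has polynomial size.

Each of its gates equals $\Lambda V^*(s)$ for some positive integer $\Lambda$ and some state $s$ of an acyclic MDP with values in $[0,1]$. The input $\theta$ is a single gambling state, and the constants $0$, $1/2$ and $1$ are states with these costs. Suppose that a gate has inputs $\Lambda V^*(s)$ and $\Lambda'V^*(s')$. We give it the multiplier $\Lambda+\Lambda'$.

- A sum gate moves to $s$ or $s'$ with probabilities $\Lambda/(\Lambda+\Lambda')$ and $\Lambda'/(\Lambda+\Lambda')$.
- A minimum gate has one action for each input. The action moves to that input with the same probability as above, and otherwise to $G$.

Rescaling the two outputs in the same way gives $f=\Lambda\,(V^*(s_1)-V^*(s_2))$, where $\log\Lambda$ is polynomial in the size of the formula.

At $s_0$, the agent commits to a branch $i\in\{1,2\}$. It may then test $\theta$ as often as it likes, before moving to $s_i$. The factor is thus used at three states.

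If the formula is satisfiable, some branch is chosen with probability at least $1/2$. For some $\theta$, that branch is worse than the other by at least $2^{-n-1}/\Lambda$. Hence $R^*\ge2^{-n-2}/\Lambda$.

If the formula is unsatisfiable, branch 1 is always optimal. Let the agent choose it, perform $T^2$ tests, and act optimally for the empirical frequency $\hat\theta$. In the acyclic part, the cost of each policy is affine in $\theta$ with slope in $[0,1]$. The regret is therefore at most
$$T^2\nu+2\,\mathbb E|\hat\theta-\theta|\le T^2\nu+\frac1T.$$
With $\nu=T^{-3}$, this gives $R^*\le2/T$. An integer $T$ of polynomial bit length separates the two cases by any constant factor. ∎
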